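# Finding an Unknown Cut of Any Size: Wheels Are the Only Obstacle to the Information-Theoretic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding an unknown cut of a graph by vertex queries, given a hint-set that meets every component left by the cut. Earlier algorithms query both ends of every cut-edge, which can be exponentially more than necessary. We put no bound on the cut-size and ask how close one can come to $\log N$, where $N$ is the number of cuts that fit the hints. We prove that on every instance the query complexity lies between $\max\{h-1,\log N\}$ and $O(h\log N)$, where $h$ is the order of the largest wheel whose rim and hub can receive opposite labels. The dependence on $h$ is optimal up to a factor $\log h$. We also determine the minor-closed classes on which the information-theoretic bound is tight. Finally, we give a polynomial-time algorithm that makes $O(h^2\log N\log n)$ queries on an $n$-vertex graph.

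## 1 Introduction

The vertices of a known graph $G$ carry hidden labels $+$ and $-$, and a query reveals one label. Afshani et al. [1] introduced the problem of recovering all labels with the help of a *hint-set*, a set that meets every monochromatic component. It is a basic model of active learning on graphs.

Their algorithm finds the cut-edges one at a time by binary search, and they prove a matching lower bound for trees. The $S^2$ algorithm of Dasarathy, Nowak and Zhu [4] does better when the cut-edges are clustered. Both algorithms confirm each cut-edge by querying its two ends. A hint-set, however, is also a promise of connectivity, and this promise can force most of a large cut.

We therefore ask what the problem costs *when the cut-size is not bounded at all*. It is observed in [1] that the logarithm of the number $N$ of cuts fitting the hints is a lower bound. When is it the right answer?

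It is not always right. If the rim of a wheel is positive and its hub is negative, then any rim vertex outside the hint-set can change sides, so all of them must be queried. Yet $N$ is only quadratic in the size of the wheel. Our main result says that this is the only way in which the bound fails. If $h$ is the order of the largest such wheel, taken as a minor after hints of equal label are identified, then the query complexity $Q$ satisfies
$$\max\{h-1,\ \log N\}\ \le\ Q\ \le\ O(h\log N).$$

Bounds that do not involve the cut-size were known under the stronger promise that both sides are convex, by work of Thiessen and Gärtner [11] and of Bressan, Esposito and Thiessen [3]. For arbitrary concept classes, Moshkov [9] and Hegedüs [5] proved $Q=O(d\log N/\log d)$, where $d\ge2$ is the extended teaching dimension. In our setting $d\ge h-1$, but $d$ can equal $\log N$ even when $h=1$, and that bound is then nearly quadratic in $\log N$. The closest result in spirit is the theorem of Linial and Saks [6] that the information-theoretic bound is tight for ideals of a poset. Our algorithm tests a majority vote, an idea taken from [2, 5, 7]. The new part is a structural argument showing that few vertices have to be tested.

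Section 2 gives the definitions and the lower bounds. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 discusses tightness and minor-closed classes. Section 6 trades some queries for a polynomial running time.

## 2 Preliminaries

Graphs are finite and simple, $G$ is connected, and logarithms are binary. A *labeling* assigns $+$ or $-$ to each vertex. Its *cut-edges* join vertices with different labels, and their ends are its *boundary vertices*. A set $S$ is a *hint-set* if it meets every component that remains when the cut-edges are deleted. Problem B of [1] is to find the labeling, given $G$ and a hint-set.

We first query $S$. If all answers agree, we are done. Otherwise we identify the positive hints into one vertex $s$ and the negative hints into one vertex $t$, and discard loops and parallel edges. Call the resulting graph $H$, and call $s$ and $t$ its *terminals*. They count as already queried. The labelings that remain possible are exactly the following ones.

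**Definition 1.** *A labeling of $H$ is* valid *if $s$ is positive, $t$ is negative, and each of the two label classes is connected. We write $N$ for the number of valid labelings, and $Q$ for the optimal worst-case number of queries needed to identify one.*

We assume $N\ge2$ and put $\lambda=\log N$.

A *partial labeling* is a pair $(X,Y)$ of disjoint connected vertex sets, each containing one terminal. It extends to a valid labeling: repeatedly give an unlabeled vertex the label of a labeled neighbor. A vertex outside $X\cup Y$ is *free* if it has neighbors in both sets. Free vertices can be labeled independently, so a partial labeling has at most $\lambda$ of them.

**Definition 2.** *The* wheel number *$h$ is the least positive integer with the following property. For every partial labeling and every cycle within one of its two sets, at most $h$ vertices of the cycle have a neighbor in the other set.*

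An edge is *redundant* if deleting it does not change the set of valid labelings. Deleting a redundant edge preserves $N$ and $Q$, and does not increase $h$.

### 2.1 The Lower Bounds

Let $F_m$ consist of a path $v_1\cdots v_m$, the edge $sv_1$, and all edges $tv_i$. The positive vertices of the path form a prefix. So $N=m+1$ and binary search suffices, although the cut may have $m$ edges.

Let $F_m'$ be $F_m$ with the extra edge $sv_m$. Now the negative vertices of the path form an arbitrary interval, possibly empty. So $N=1+m(m+1)/2$, but $m$ queries are needed to confirm that the interval is empty. The same reasoning applies in any graph.

**Lemma 1.** $Q\ge\max\{h-1,\log N\}$.

*Proof.* A decision tree needs $N$ leaves, so $Q\ge\log N$. Let $h\ge2$, and take a valid labeling in which a monochromatic cycle has $h$ boundary vertices. Split the cycle into $h$ arcs with one boundary vertex each. Grow the arcs into a partition of their label class into $h$ connected sets. Of these sets, $h-1$ contain no terminal. Changing the label of any one of them gives another valid labeling, so each of them must be queried. □

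## 3 The Algorithm

We first identify the boundary vertices that behave like the middle vertices of $F_m$. The algorithm skips them unless they lie on a cycle, as they do in $F_m'$.

### 3.1 Guarded Vertices

For adjacent vertices $a$ and $z$, delete $z$ and all its neighbors except $a$. Let $D(a,z)$ be the component that contains $a$.

**Definition 3.** *The pair $(a,z)$ is a* spoke *if $D=D(a,z)$ contains no terminal, exactly two vertices $x,y\notin D\cup\{z\}$ have a neighbor in $D$, and no component of $D-a$ is adjacent to both of them. We call $x$ and $y$ the* guards*. In a labeling $g$, the vertex $a$ is* guarded*, with* hub *$z$, if $(a,z)$ is a spoke and $g(a)=g(x)=g(y)\ne g(z)$. It is* exposed *if, in addition, a monochromatic path avoiding $a$ joins $x$ to $y$.*

The guards are necessarily neighbors of $z$.

Call a labeling *locally valid* if on every four vertices it agrees with some valid labeling. Suppose $a$ is guarded in such a labeling. Every path from $D$ to a terminal meets $\{a,x,y\}$, so $D$ is monochromatic. Hence $a$ is the only boundary vertex in $D$, and $az$ is the only cut-edge at $a$.

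For the rest of this subsection, let $g$ be locally valid and consistent with the answers received so far. Suppose also that *every unqueried boundary vertex of $g$ is guarded*.

If a guard $x$ of $a$ is itself guarded, then it has the same hub, and $a$ is one of its guards. So the guard relation arranges the unqueried boundary vertices into paths and cycles, each with a common hub $z$. A cycle is impossible. The union of its sets $D(a,z)$ would be cut off from the terminals by $z$, and every valid labeling would give $a$ and $z$ the same label.

We call these paths *chains*. A chain $a_1,\dots,a_m$ has two outer guards $a_0$ and $a_{m+1}$, its *ends*, which may coincide. Its *body* is the connected monochromatic set $W=\bigcup_i D(a_i,z)$. The only neighbors of $W$ are the ends and the hub. These are queried boundary vertices (the hub has at least three cut-edges, so it is not guarded). In particular they lie in no body.

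A *rim* of the chain is a path through $a_0,a_1,\dots,a_{m+1}$, in this order, whose other vertices lie in $W$. If $a_0=a_{m+1}$, it is a cycle. Each component of $D(a_i,z)-a_i$ is adjacent only to $a_i$ and to at most one guard of $a_i$. It follows that a rim exists, and that when $a_0\ne a_{m+1}$, every path between the ends with nonempty interior contained in $W$ is a rim.

**Lemma 2.** *Let $\mathcal V\neq\emptyset$ be the set of valid labelings consistent with the answers.*

*(a) The labeling $g$ is valid, and every member of $\mathcal V$ agrees with $g$ outside the bodies.*

*(b) If $|\mathcal V|>1$, then some cycle $C$ that is monochromatic in $g$ contains a rim.*

*(c) If $l\in\mathcal V$ agrees with $g$ on all chain vertices of such a cycle $C$, then these vertices are exposed in $l$.*

*Proof.* (a) Take $l\in\mathcal V$ and a body $W$, say positive in $g$. Make all of $W$ positive in $l$. The positive class stays connected because $W$ is connected and adjacent to a positive end. The negative class stays connected because the hub is the only negative neighbor of $W$.

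Treating all bodies in turn gives a valid labeling $l^*$ that agrees with $g$ on all boundary vertices of $g$. Every cut-edge of $g$ is therefore a cut-edge of $l^*$. So $g$ is constant on each class of $l^*$, and $g=l^*$.

(b) Some $l\in\mathcal V$ differs from $g$ in a body $W$, say positive in $g$. A negative path of $l$ from $W$ to $t$ leaves $W$ through the hub, so some chain vertex $a_i$ is negative in $l$. If the two ends coincide, a rim is the required cycle.

Otherwise, join the ends by a path that is positive in $l$. This path avoids $W$, since every rim contains $a_i$. It also avoids every negative body, since such a body has only one positive neighbor. By (a) the path is positive in $g$, and it closes a rim into a cycle.

(c) Let $C$ contain a rim of one chain, and let $W'$ be the body of another chain that meets $C$. The vertices of the first chain are neither in $W'$ nor ends of $W'$. So $C$ enters and leaves $W'$ through two distinct ends, and contains a rim of that chain too.

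Thus every body that meets $C$ has its whole chain and its ends on $C$. These chain vertices are guarded in $l$, so their bodies are monochromatic in $l$. By (a), $C$ is monochromatic in $l$. It contains both guards of each of its chain vertices, so these vertices are exposed. □

### 3.2 Algorithm for General Graphs

> **Algorithm FindCut**$(H)$
>
> 1. Delete redundant edges, one at a time, until none is left.
> 2. Let $\mathcal V$ be the set of valid labelings consistent with the answers. If it has one member, return that member.
> 3. If some vertex receives each label from at least a fifth of $\mathcal V$, query it and go to 2.
> 4. Let $g$ give every vertex its majority label in $\mathcal V$.
> 5. If $g$ has an unqueried, unguarded boundary vertex $a$, choose a cut-edge $az$ of $g$. Query $a$, $z$ and, if $(a,z)$ is a spoke, its guards. Go to 2.
> 6. Choose a cycle as in Lemma 2(b), query its chain vertices, and go to 2.

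**Fig. 1.** Finding a cut without confirming every cut-edge.

**Lemma 3.** *Suppose that after Step 1 the true labeling $l$ has $\mu$ unguarded boundary vertices and $\xi$ exposed vertices. Then FindCut makes $O(h\lambda+\mu+\xi)$ queries.*

*Proof.* In Step 4, at each vertex fewer than a fifth of $\mathcal V$ disagree with $g$. So $g$ is locally valid, and Lemma 2 applies in Step 6. There $g$ is valid, so the step makes at most $h$ queries.

Step 3 multiplies $|\mathcal V|$ by at most $4/5$. So does any execution of Step 5 or 6 in which an answer contradicts $g$. These executions cost $O(h\lambda)$ in total.

Suppose that all answers in an execution agree with $g$. In Step 5, the newly queried vertex $a$ is then a boundary vertex of $l$. It is unguarded in $l$, because its hub could only be $z$, and either $(a,z)$ is not a spoke or a guard has the wrong label. In Step 6, every newly queried vertex is exposed by Lemma 2(c). These executions cost at most $4\mu+\xi$. □

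We will also use a routine variant, in which Step 5 accepts any unqueried boundary vertex. By Lemma 2(a) it never reaches Step 6. It therefore makes $O(\lambda+k')$ queries, where $k'$ is the number of boundary vertices of $l$.

## 4 Counting the Queries

We now prove that $\mu$ and $\xi$ are $O(h\lambda)$. Fix a valid labeling with classes $A\ni s$ and $B\ni t$.

Let $T_A$ be a minimal tree in $H[A]$ that contains $s$ and all boundary vertices of $A$. Root it at $s$, and write $T_A[p,q]$ for its path between $p$ and $q$. Every vertex counts as its own descendant. Define $T_B$ in the same way. All definitions and lemmas of this section also apply with $A$ and $B$ exchanged.

### 4.1 Strands

The non-root leaves of $T_A$ are boundary vertices. They are free for the partial labeling formed by $B$ and the rest of $T_A$, so there are at most $\lambda$ of them. Call a non-root vertex with exactly one child *plain*. The plain vertices form $O(\lambda)$ paths, and $T_A$ has $O(\lambda)$ other vertices.

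A boundary vertex $v$ is *inner* if it lies on one of these paths and the path has boundary vertices above and below it. The nearest two are the *flanks* of $v$. All but $O(\lambda)$ boundary vertices are inner.

The *key* vertices are the boundary vertices and the terminals. A *passage* is a path of $H$ between two key vertices with no key vertex in its interior. It is either monochromatic or a single cut-edge.

**Definition 4.** *An inner vertex is* thin *if every monochromatic passage from it ends at one of its flanks. A* strand *is a maximal path of plain vertices that begins and ends at boundary vertices and in which every boundary vertex is thin.*

We note one consequence.

**(P)** *If $y$ lies on a strand strictly between consecutive boundary vertices $v$ and $v'$, then the first key vertex on any path from $y$ is $v$ or $v'$.*

Indeed, any other first key vertex would be a flank of both $v$ and $v'$.

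**Lemma 4.** *All but $O(\lambda)$ boundary vertices are thin, there are $O(\lambda)$ strands, and $\xi=O(h\lambda)$.*

*Proof.* For each inner $v\in A$ that is not thin, fix a monochromatic passage from $v$ to a vertex $x_v$ other than its flanks. Put each plain boundary vertex of $T_A$ into a set $Z$, independently with probability $1/2$. Call $v$ *lucky* if both its flanks are in $Z$ and $v,x_v\notin Z$. This has probability at least $1/16$. Fix $Z$ so that at least a sixteenth of these vertices are lucky, say $r$ of them.

Let $U$ be the union of $T_A-Z$ and the passages of the lucky vertices. These passages avoid $Z$. The component of $T_A-Z$ containing a lucky vertex has no other key vertex. So there are $r$ such components, and each is joined in $U$ to another component. Hence $U$ has at least $r/2$ fewer components than $T_A-Z$.

Add each vertex of $Z$ to $U$, with the edge to its parent. This does not change the number of components. The tree edges still missing join a vertex of $Z$ to a child outside $Z$. Their number is one less than the number of components of $T_A-Z$. Add only as many of them as are needed to make $U$ connected. At least $r/2$ are left out.

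The upper ends of the omitted edges have degree one in $U$. Deleting them leaves a connected graph that contains $s$ and their parents. They are therefore free, and $r\le2\lambda$. This proves the first claim.

The top vertex of a strand has a non-thin upper flank, and different strands give different such flanks. So there are $O(\lambda)$ strands.

Finally, let $a$ be thin and exposed, with hub $z$. Its guards are joined to it by passages, so they are its flanks. A path between the guards that avoids $a$ avoids all of $D(a,z)$. Hence some monochromatic cycle passes through $a$ and both its flanks. This cycle is a cyclic sequence of at least three passages, so it contains both flanks of every thin vertex on it. It thus contains all boundary vertices of the strand of $a$, and there are at most $h$ of these. Summing over the strands gives $\xi=O(h\lambda)$. □

### 4.2 Cells

A vertex or set in $A$ *touches* a subset of $B$ if it has a neighbor there. For an edge $e$ of $T_B$, let $R_e$ be the subtree below $e$, and let $\bar R_e=T_B-R_e$.

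**Definition 5.** *A* cell *of $T_A$ is a subpath of a strand with at least $3h+1$ boundary vertices. Its* hull *is the smallest subtree of $T_B$ that contains all its neighbors in $B$. The cell* crosses *$e$ if it touches both $R_e$ and $\bar R_e$, that is, if $e$ is in its hull.*

**Lemma 5.** *Let $e$ be an edge of $T_B$, and let $p\neq q$ be vertices of $T_A$.*

*(a) If $p$ and $q$ touch $R_e$, then at most $h$ vertices of $T_A[p,q]$ touch $\bar R_e$.*

*(b) Suppose that $q$ is a descendant of $p$, that both touch $\bar R_e$, and that some non-descendant $o$ of $p$ touches $R_e$. Then at most $h$ vertices of $T_A[p,q]$ touch $R_e$.*

*(c) At most three disjoint cells on a root-to-leaf path of $T_A$ cross $e$.*

*Proof.* For (a), use the partial labeling $(T_A\cup R_e,\ \bar R_e)$. For (b), use $(T_A[s,o]\cup R_e,\ T_A[p,q]\cup\bar R_e)$. In both cases $T_A[p,q]$ lies on a cycle within its set, so Definition 2 applies.

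For (c), suppose that four such cells exist, and number them from the root. Apply (a) and (b), each time with $p$ in the second cell and $q$ in the fourth, and with $o$ in the first. The third cell then has at most $2h$ boundary vertices, a contradiction. □

The next lemma is the main step. A single edge can be crossed by many cells on different branches of $T_A$. We show that, apart from $O(\lambda)$ cells in total, only a constant number per edge do so.

**Lemma 6.** *Let $F$ be a set of edges of $T_B$. A family of disjoint cells of $T_A$, each crossing some edge of $F$, has size $O(|F|+\lambda)$.*

*Proof.* Along each strand, group the cells into consecutive triples, leaving out at most two. Call the path spanned by a triple a *run*. The runs are disjoint, and it suffices to show that there are at most $5|F|+1$ of them.

For each component $K$ of $T_B-F$ that is touched by $T_A$, choose a vertex $o_K\in T_A$ of least depth that touches it. Discard the at most $|F|+1$ runs that contain a chosen vertex. The vertices of a run are plain, so its descendants outside it are deeper than all its vertices. Therefore:

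$(*)$ if a remaining run touches $K$, then $o_K$ is not a descendant of any vertex of that run.

Consider a remaining run with cells $I_1,I_2,I_3$, from top to bottom. Choose $e\in F$ crossed by $I_1$ and $f\in F$ crossed by $I_3$. We make three observations.

1. The cell $I_3$ touches some component $K\subseteq R_f$. By $(*)$, the path from $o_K$ to $I_3$ contains $I_2$. By Lemma 5(a), at most $h$ vertices of $I_2$ touch $\bar R_f$.

2. Suppose $I_1$ touches $\bar R_f$. Then Lemma 5(b), with $o=o_K$, shows that at most $h$ vertices of $I_2$ touch $R_f$. With the first observation, this contradicts the size of $I_2$. So all neighbors of $I_1$ in $B$ lie in $R_f$. Thus $R_f$ meets both $R_e$ and $\bar R_e$, which forces $R_e\subsetneq R_f$.

3. Both $I_1$ and $I_3$ therefore touch $\bar R_e$, and $I_1$ touches some component $K'\subseteq R_e$. By Lemma 5(b), with $o=o_{K'}$, at most $h$ vertices of $I_2$ touch $R_e$.

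Hence more than $h$ vertices of $I_2$ touch the connected set $Z=R_f-R_e$.

Suppose now that five remaining runs chose the same edge $e$. Their edges $f$ all lie on the path from $e$ to $t$. Let $\rho$ be one of them whose edge $f$ is deepest, and use the notation above for $\rho$. Each of the five runs touches both $R_e$ and $\bar R_f$.

The run $\rho$ touches a component $K''\subseteq Z$. By $(*)$, the path $P=T_A[s,o_{K''}]$ avoids $\rho$. The runs that meet $P$ lie on one root-to-leaf path, so by Lemma 5(c) at most three of the five do. Thus $P$ avoids a second run $\rho'$ as well, and
$$\big(P\cup Z,\quad \bar R_f\cup\rho\cup R_e\cup\rho'\big)$$
is a partial labeling.

Its second set contains a cycle that goes from $R_e$ to $I_1$, down through $I_2$ to $I_3$, then to $\bar R_f$, and back through $\rho'$. More than $h$ vertices of this cycle touch $Z$, a contradiction. So each edge is chosen as $e$ by at most four remaining runs. □

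**Lemma 7.** *Let $\mathcal I$ be a family of disjoint cells of $T_A$, each of whose hulls has an edge. There is a subfamily $\mathcal I'$ whose hulls are disjoint subpaths of strands, such that $|\mathcal I|=O(|\mathcal I'|+\lambda)$.*

*Proof.* In $T_B$, take the parent edges of the non-thin boundary vertices and of the top vertices of the strands. These $O(\lambda)$ edges separate any two boundary vertices that do not share a strand. By Lemma 6, all but $O(\lambda)$ hulls are subpaths of strands.

Among those cells, choose a largest family $\mathcal I'$ with disjoint hulls. Since the hulls are intervals of paths, some $|\mathcal I'|$ vertices meet all of them. Apply Lemma 6 to the at most $2|\mathcal I'|$ tree edges at these vertices. □

Consider two disjoint cut-edges $ab$ and $a'b'$ between the same two strands, each strand ordered in one of its two directions. The pair is *increasing* if $a,a'$ and $b,b'$ occur in the same order, and *decreasing* otherwise.

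A cell is *straight* if its hull is a single vertex, or if its hull lies in a strand and the cut-edges at the cell do not include pairs of both kinds.

**Lemma 8.** *A family of disjoint cells of $T_A$, none of them straight, has size $O(\lambda)$.*

*Proof.* Apply Lemma 7. Along each strand, group the surviving cells into consecutive pairs, leaving out at most one. Each pair spans a longer cell, and these longer cells are disjoint. Apply Lemma 7 to them, and let $r$ of them survive. It suffices to prove $r\le\lambda$.

Take a surviving pair $I_1,I_2$. Their hulls are disjoint and lie in one strand. Order the two strands so that $I_1$ precedes $I_2$ and the hull of $I_1$ precedes that of $I_2$. Each of the two cells has a decreasing pair. So there are vertices $a_1<a_2<a_3<a_4$ and $b_1<b_2<b_3<b_4$ with cut-edges
$$a_1b_2,\quad a_2b_1,\quad a_3b_4,\quad a_4b_3.$$
Replace $T_A[a_1,a_4]$ by the path $a_1,\ T_B[b_2,b_3],\ a_4$. Replace $T_B[b_1,b_4]$ by the path $b_1,\ T_A[a_2,a_3],\ b_4$. We again obtain two disjoint trees, and $a_2$ has changed sides.

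The $r$ exchanges use disjoint paths of plain vertices in both trees, so any subset of them can be performed. This gives $2^r$ partial labelings with distinct extensions. □

### 4.3 Ladders

So far we have not used Step 1 of the algorithm. It excludes the one remaining configuration.

**Lemma 9.** *Suppose that $H$ has no redundant edge. Let $I$ be a straight cell incident with $h+2$ disjoint cut-edges, and suppose that its hull $J$ is a cell of $T_B$. Then $J$ is not straight.*

*Proof.* Suppose that $J$ is straight. Its hull then lies in the strand of $I$. Order the two strands so that the cut-edges at $J$, which include all those at $I$, contain no decreasing pair. Let $a_1b_1,\dots,a_mb_m$ be disjoint cut-edges at $I$ in increasing order, where $m=h+2\ge3$.

Put $\alpha=T_A[a_1,a_m]$ and $\beta=T_B[b_1,b_m]$. Call $a_1,b_1$ the *left corners* and $a_m,b_m$ the *right corners*. Together with subpaths of $\alpha$ and $\beta$, the edges $a_1b_1$ and $a_2b_2$ form a *left cycle*, and the edges $a_2b_2$ and $a_mb_m$ form a *right cycle*.

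Thinness and the absence of decreasing pairs give two facts:

- Every passage from a non-corner vertex of $\alpha\cup\beta$ ends in $\alpha\cup\beta$.
- No passage that avoids $a_2$ and $b_2$ joins the left cycle to the right cycle.

Let $W$ be the component containing $a_2$ after the corners are deleted from $H$. It contains the interiors of $\alpha$ and $\beta$. By the first fact it has no other key vertices, and in particular no terminal.

Since $a_2b_2$ is not redundant, it is a bridge of a class $Y$ of some valid labeling. Let $X$ be the other class. The left cycle is not contained in $Y$, so it has a vertex in $X$. Follow a path in $X$ from this vertex to the terminal of $X$. By (P) and the two facts, the path meets a left corner. So $X$ contains a left corner, and likewise a right corner.

Let $P$ be a shortest path in $X$ from a left corner to a right corner. Its interior has no corner, so it lies within $W$ or avoids $W$. By the second fact, it avoids $W$.

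Follow a path in $X$ from its terminal toward $P$, and stop at the first vertex that is a corner or lies on $P$. Call this path $P_X$. Follow a path in $Y$ from its terminal toward $a_2$, and stop at the first corner. Call this path $P_Y$. Both paths avoid $W$.

By symmetry, assume that $P_Y$ ends at $b_1$. Then $P$ starts at $a_1$, and
$$\big(P_X\cup P\cup\alpha\cup\{b_m\},\quad P_Y\cup(\beta-b_m)\big)$$
is a partial labeling. The paths $P$ and $\alpha$, with the edge $a_mb_m$ if needed, form a cycle in its first set. The $h+1$ vertices $a_1,\dots,a_{m-1}$ of this cycle have neighbors in the second set, a contradiction. □

**Lemma 10.** *If $H$ has no redundant edge, then $\mu=O(h\lambda)$.*

*Proof.* From each strand of $T_A$, take disjoint cells with exactly $6h+2$ unguarded boundary vertices each, leaving out fewer than $6h+2$ such vertices. By Lemma 4 and symmetry, it suffices to show that there are $O(\lambda)$ cells. By Lemma 8, we need only count the straight ones.

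Let $I$ be straight, and suppose that $b\in B$ has neighbors $a'<a<a''$ in $I$. We claim that $a$ is guarded.

A boundary vertex strictly between $a'$ and $a''$ has no neighbor in $B$ other than $b$. Any other cut-edge at it would form pairs of opposite kinds with $a'b$ and $a''b$. So $ab$ is the only cut-edge at $a$, and both flanks of $a$ are adjacent to $b$.

Since $a$ is thin, $D(a,b)$ has no key vertex except $a$, and its outside neighbors are exactly $b$ and the two flanks. A component of $D(a,b)-a$ adjacent to both flanks would give a passage between them. This is impossible, because the flanks are thin. So $(a,b)$ is a spoke, which proves the claim.

Thus every vertex of $B$ has at most two unguarded neighbors in $I$. It follows that $I$ is incident with $3h+1\ge h+2$ disjoint cut-edges. Its hull is therefore a cell of $T_B$, and by Lemma 9 this cell is not straight.

Apply Lemma 7 to the straight cells. The hulls of the resulting subfamily are disjoint non-straight cells of $T_B$. By Lemma 8 there are $O(\lambda)$ of them. □

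Lemmas 1, 3, 4 and 10 together prove the main result.

**Theorem 1.** *For every graph $H$ with terminals $s,t$ and $N\ge2$ valid labelings,*
$$\max\{h-1,\ \log N\}\ \le\ Q\ \le\ O(h\log N),$$
*where the implied constant is absolute. In particular, Problem B can be solved with $|S|+O(h\log N)$ queries, whatever the size of the cut.*

## 5 How Tight the Bounds Are

The interval in Theorem 1 cannot be narrowed by much in terms of $h$ and $N$. Let $m\ge2$.

Glue $p$ copies of $F_m'$ along $s$ and $t$. Then $m\le h\le m+1$ and $\log N=\Theta(p\log m)$. When all $pm$ path vertices are positive, each can change sides alone. Hence
$$Q=pm=\Theta\!\left(\frac{h}{\log h}\,\log N\right).$$
For the other extreme, add to a single $F_m'$ another $p$ vertices, each adjacent only to $s$ and $t$. Then $Q=m+p=\Theta(h+\log N)$.

We now return to the original graph $G$. Let $N(G,S)$ be the number of labelings with hint-set $S$. Let $Q(G,S)$ be the query complexity of Problem B, including the queries to $S$. Every labeling of $S$ extends to one of these labelings, so
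$$|S|\le\log N(G,S)\le Q(G,S).$$
Afshani et al. asked which classes beyond trees admit tight bounds. For the bound $\log N(G,S)$, with no additive term in the cut-size, we can decide this for all minor-closed classes. A *wheel* is a cycle plus a vertex adjacent to all of it. A *fan* is a path plus such a vertex.

**Theorem 2.** *Let $\mathcal G$ be a minor-closed class. Consider the statement that $Q(G,S)=O(\log N(G,S))$ for all connected $G\in\mathcal G$, with a constant depending only on $\mathcal G$.*

*(a) It holds for all hint-sets of size two if and only if some wheel is not in $\mathcal G$.*

*(b) It holds for all hint-sets if and only if some fan is not in $\mathcal G$.*

*Proof.* In a wheel, let $S$ consist of the hub and one rim vertex. In a fan, let $S$ consist of the hub and both ends of the path. In each case $N(G,S)=O(n^2)$. If the hub is the only negative hint, then $H$ is $F_m'$ with the extra edge $st$, where $m\ge n-3$. So $Q(G,S)=\Omega(n)$, and both conditions are necessary.

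For sufficiency in (a), two hints with different labels give $H=G$. If $h\ge3$, then $G$ has a wheel with $h$ rim vertices as a minor. So $h$ is bounded on $\mathcal G$, and Theorem 1 applies.

For sufficiency in (b), suppose that $\mathcal G$ excludes the fan whose path has $c$ vertices. Fix the true labeling, and consider the following parts of $G$:

- the maximal paths of plain vertices of $T_A$ and $T_B$;
- each remaining non-root vertex of these trees;
- each vertex of $S$.

These are $O(\lambda+|S|)$ disjoint paths of $G$, and they contain all boundary vertices. By Mader's theorem [8], graphs in a proper minor-closed class have bounded average degree. So only $O(\lambda+|S|)$ pairs of parts are adjacent.

In each such pair, fewer than $c$ vertices of one part have a neighbor in the other. Otherwise $G$ would have the excluded fan as a minor. Hence $k'=O(\lambda+|S|)$. The variant described after Lemma 3 then makes $O(\lambda+|S|)=O(\log N(G,S))$ queries. □

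For example, (a) covers series-parallel graphs, where $k'$ can be exponential in $\log N$, as $F_m$ shows. Part (b) covers trees and cactus graphs with every hint-set.

## 6 Trading Queries for Running Time

FindCut takes majorities over $\mathcal V$, and we do not know how to implement it in polynomial time. However, the part of Step 1 that the analysis needs can be done efficiently. This already makes the whole boundary small.

Say that a set $C$ of at most four vertices *certifies* an edge $ab$ if the following holds for every valid labeling $l$ with $l(a)=l(b)$. Some path from $a$ to $b$ in $H-ab$ is monochromatic in all valid labelings that agree with $l$ on $C\cup\{a,b\}$. A certified edge is redundant.

Robertson and Seymour [10] proved that, given vertex sets of bounded total size, one can decide in polynomial time whether they are contained in pairwise disjoint connected subgraphs. So we can decide in polynomial time whether labels on at most seven vertices extend to a valid labeling. For each $C$ and each labeling of $C\cup\{a,b\}$, this tells us which vertices have forced labels. Certified edges can therefore be found in polynomial time.

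**Theorem 3.** *Problem B can be solved by a deterministic polynomial-time algorithm with $|S|+O(h^2\log N\log n)$ queries.*

*Proof.* Delete certified edges, one at a time, until none is left. We claim that every valid labeling then has $k'=O(h^2\lambda)$ boundary vertices. Given the claim, the binary search algorithm of [1, Corollary 1] finishes in polynomial time with $O(k'\log n)$ queries.

The proof of Lemma 9 establishes two facts about any valid labeling with $a_2,b_2\in Y$. First, $X$ cannot contain both a left and a right corner. Second, if $X$ contains no corner on one side, then the cycle on that side lies in $Y$. So the corners certify $a_2b_2$. Lemmas 9 and 10 therefore remain true under our weaker assumption, and $\mu=O(h\lambda)$.

Next, suppose that $m=h+2$ consecutive boundary vertices $a_1,\dots,a_m$ of a strand are guarded. They share a hub $z$ and have no other cut-edges. Repeat the proof of Lemma 9 with every $b_i$ equal to $z$ and with corners $a_1,a_m,z$. If $a_2,z\in Y$ and $a_1,a_m\in X$, then the partial labeling $(P_X\cup P\cup\alpha,\ P_Y)$ has a cycle with $m>h$ neighbors of $z$. This is impossible.

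So whenever $a_2,z\in Y$, one of $a_1,a_m$ is in $Y$, and then the whole cycle on that side is in $Y$. Thus $\{a_1,a_m\}$ certifies $a_2z$, a contradiction.

The guarded vertices on strands therefore form $O(\mu+\lambda)$ consecutive stretches, each of size at most $h+1$. With Lemma 4, this proves the claim. □

## 7 Conclusion

We studied the search for an unknown cut with a hint-set and no bound on the cut-size. There are two simple reasons for an instance to be hard: many cuts fit the hints, or a large wheel can be labeled with its rim against its hub. On every instance, the product of these two quantities bounds the query complexity up to a constant factor. This also settles which minor-closed classes meet the information-theoretic bound.

Two gaps remain. Our upper bound exceeds the examples of Section 5 by a factor $\log h$, and the polynomial-time algorithm loses a further factor $h\log n$. A finer description would also account for several wheels occurring at once.

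**Open Problem:** *Let $\varphi$ be the maximum, over valid labelings, of the number of vertices whose label can be changed individually without losing validity. Is $Q=\Theta(\varphi+\log N)$ on every instance?*
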